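\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist{itemsep=1pt,topsep=3pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\sch}{\mathbf{S}}
\newcommand{\Ont}{\mathcal{O}}
\newcommand{\Con}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ans}{\mathit{Ans}}
\newcommand{\ext}{\mathit{ext}}
\newcommand{\Next}{\textsc{Next-MGE}}
\newcommand{\All}{\textsc{All-MGE}}
\newcommand{\eps}{\varepsilon}
\newcommand{\runin}[1]{\smallskip\par\noindent\textbf{#1}\ }

\title{Enumerating Why-Not Explanations:\\ A Classification of All Finite Ontologies}
\author{Claude}
\date{Autonomous unpublished manuscript}

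\begin{document}
\maketitle

\begin{abstract}
Ten Cate, Civili, Sherkhonov and Tan explain the absence of a tuple from a query result by a tuple of concepts from an ontology. We determine, for every fixed finite ontology, the complexity of enumerating the most-general explanations, when the query result is an arbitrary, explicitly given relation of unbounded arity. There are four cases. In the first, a further explanation can always be found, or ruled out, in polynomial time. In the second, this takes time $N^{O(\sqrt{\log N/\log\log N})}$, and the exponent is optimal up to a constant factor under the Exponential Time Hypothesis (ETH). In the third, one explanation is easy to find, but it is NP-complete to decide whether a list of them can be extended. In the fourth, the existence of an explanation is NP-complete.

The main tool is an algorithm, with the running time of the second case, for dualization over products of arbitrary explicitly given posets of bounded width. This bound was recently obtained for the Boolean cube. We also show that it is the right bound, under ETH, for the selection-free ontologies derived from instances of a fixed schema, for which ten Cate et al.\ asked about polynomial delay.
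\end{abstract}

\section{Introduction and Results}

A user who misses a tuple in a query result often learns most from being told that a whole category of tuples is missing. Ten Cate, Civili, Sherkhonov and Tan~\cite{CCST} made this precise with the help of ontologies. An \emph{explanation} for a missing tuple $(a_1,\dots,a_m)$ is a tuple of concepts $(C_1,\dots,C_m)$ such that $C_1\times\dots\times C_m$ contains the missing tuple and no answer of the query. Thus the absence of a ferry from Amsterdam to Berlin may be explained by the absence of ferries from any port to any capital. The explanations of interest are the \emph{most-general} ones (MGEs).

There can be exponentially many MGEs, and the first one found need not be the one that reveals the error. One would therefore like to produce them one after another, at a cost that depends on how many have been requested. The algorithm of~\cite{CCST} for listing all MGEs is an exhaustive search, exponential in the arity $m$ even when the output is small. That paper closes by asking whether polynomial delay is possible for certain ontologies derived from the data. Behind this lies a broader question: \emph{which ontologies allow their explanations to be listed efficiently?}

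\runin{A classification of ontologies:}
We answer this for all finite ontologies in the sense of~\cite{CCST}. The ontology is fixed, and the input consists of an instance, the query result, the missing tuple and the MGEs found so far. The query result may be any finite relation, of any arity. We make no assumption on the shape of the subsumption order, and we do not require it to record every inclusion between concepts. Write $N$ for the input size and
\[
\chi(N)=\sqrt{\log N/\log\log N}.
\]
Three simple conditions divide the finite ontologies into four types, whose complexity is shown in Table~\ref{tab} (Theorem~\ref{thm:main}). Under ETH, the four rows are distinct.

\begin{table}[h]
\centering
\begin{tabular}{|c|l|l|}
\hline
Type & Finding one MGE & Finding a further MGE\\
\hline
1 & polynomial & polynomial\\
2 & polynomial & $N^{O(\chi(N))}$, and not $N^{o(\chi(N))}$ under ETH\\
3 & polynomial & NP-hard\\
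4 & NP-hard & NP-hard\\
\hline
\end{tabular}
\caption{Complexity for a fixed finite ontology.}\label{tab}
\end{table}

Roughly, one MGE is easy to find when each constant has a smallest concept. Enumeration is quasi-polynomial when, in addition, each \emph{pair} of constants has a smallest common concept. The latter is needed only below concepts that we call faithful. As a result, deleting the top concept of an ontology can turn an NP-hard problem into a quasi-polynomial one (Example~\ref{ex:types}).

The hardest entry of the table is the upper bound for type~2. It rests on a result of independent interest (Theorem~\ref{thm:dual}): \emph{dualization over a product of explicitly given posets of bounded width takes time $N^{O(\chi(N))}$}. The posets need not have meets or joins. This matters because the concepts of a type~2 ontology need not form a lattice. The theorem also applies to the question of~\cite{CCST}. For selection-free ontologies derived from instances of a fixed schema, a further MGE can be found in time $N^{O(\chi(N))}$. Under ETH this is optimal, already for conjunctive queries over one ternary relation (Corollary~\ref{cor:derived}).

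\runin{More related work:}
Dualization over the Boolean cube is the problem of listing the minimal transversals of a hypergraph. Fredman and Khachiyan~\cite{FK} solved it in time $N^{O(\log N/\log\log N)}$. Quasi-polynomial bounds of the form $N^{o(\log N)}$ followed for products of chains~\cite{BEGKM}, for products of semilattices of bounded width~\cite{E09}, and for distributive lattices~\cite{E22}. Elbassioni~\cite{E09} also treats certain forests and lattices of intervals. For lattices given by their irreducible elements the problem is intractable~\cite{BK}. Theorem~\ref{thm:dual} removes the semilattice hypothesis from the bounded-width result of~\cite{E09} and lowers its exponent. It does not cover the classes of unbounded width.

Two results from 2026 settle the Boolean case. Kobayashi, Kurita and Wasa~\cite{KKW} showed that ETH excludes time $N^{o(\chi(N))}$, and our lower bound for type~2 is an application of their construction. Elbassioni, Gajjala and Ray~\cite{EGR} achieved time $N^{O(\chi(N))}$. Theirs is the closest earlier work, and our proof of Theorem~\ref{thm:dual} follows their plan. A predictor with multiplicative weights (cf.~\cite{LW}) guesses a solution in two phases, the solution departs from the guesses only when forced to, and the departures are described in groups. Their argument takes unions of hyperedges and uses that every departure goes either up or down. Neither is available in a general poset. Our replacements are Lemmas~\ref{lem:exchange} and~\ref{lem:lateral}, together with a way of naming elements of large posets in few bits.

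The boundary of type~4 is in essence known from signed satisfiability~\cite{CCHS}. Our reduction of type~2 to dualization uses the idea of bounding the dual family, as in~\cite{BEGKM}.

\runin{Outline:}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:types} states the classification. Section~\ref{sec:dual} proves the dualization theorem. Sections~\ref{sec:alg} and~\ref{sec:lower} prove the upper and lower bounds of the classification. Section~\ref{sec:var} treats ontologies that are part of the input or derived from it.

\section{Preliminaries}\label{sec:prelim}

Logarithms are binary unless written $\ln$, and we take $N\ge16$. Orders extend to tuples componentwise. We write $x[k\to v]$ for the tuple $x$ with its $k$th entry replaced by $v$. The \emph{width} of a poset is the size of its largest antichain. ETH~\cite{IP} states that, for some $\gamma>0$, no algorithm decides 3-SAT on $\nu$ variables in time $O(2^{\gamma\nu})$.

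\runin{Ontologies and explanations.}
We use the definitions of~\cite{CCST}. An \emph{$\sch$-ontology} over a schema $\sch$ is a triple $\Ont=(\Con,\sqsubseteq,\ext)$. Here $\sqsubseteq$ is a preorder on the set $\Con$ of concepts, and $\ext$ assigns to each concept $C$ and instance $I$ a set $\ext(C,I)$ of constants, with membership decidable in polynomial time. The ontology is \emph{finite} if $\Con$ is. We consider only \emph{consistent} instances, those on which $C\sqsubseteq D$ implies $\ext(C,I)\subseteq\ext(D,I)$, and we assume that one exists. We identify concepts that subsume each other, so $\sqsubseteq$ is a partial order.

When $I$ is understood, we write $c\in C$ for $c\in\ext(C,I)$, and $C\preceq D$ for $\ext(C,I)\subseteq\ext(D,I)$. Thus $C\sqsubseteq D$ implies $C\preceq D$, but the converse may fail. We put $\Con_a=\{C\in\Con: a\in C\}$.

A \emph{why-not instance} consists of an instance $I$, an $m$-ary query $q$, its result $\Ans=q(I)$, and a tuple $\bar a\notin\Ans$. A \emph{candidate} is a member of $\Con_{a_1}\times\dots\times\Con_{a_m}$. A tuple $X$ of concepts \emph{contains} $\bar c$ if $c_i\in X_i$ for all $i$, and \emph{avoids} $\bar c$ otherwise. An \emph{explanation} is a candidate that avoids every tuple of $\Ans$. An \emph{MGE} is a $\sqsubseteq$-maximal explanation.

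If $X\preceq Y$ are candidates and $Y$ is an explanation, then so is $X$. Hence an explanation is an MGE exactly when no single entry can be generalized. Over a finite ontology, we can therefore recognize MGEs, and generalize any explanation to an MGE, in polynomial time.

\runin{Queries.}
As in~\cite{CCST}, the query plays no role once $\Ans$ is given. We allow $\Ans$ to be any finite relation; it is then defined, on every instance, by a union of conjunctions of equalities $x=c$. Conjunctive queries suffice if $\sch$ has a ternary relation $R$ on which neither the integrity constraints nor $\ext$ depend. In that case we store the $j$th tuple $\bar c$ as the facts $R(j,i,c_i)$ and use the query
\begin{equation}\label{eq:cq}
q(x_1,\dots,x_m)=\exists y\,\textstyle\bigwedge_{i} R(y,i,x_i).
\end{equation}

\section{Four Types of Ontologies}\label{sec:types}

We study two forms of the enumeration problem.

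\begin{definition}
In \Next, we are given a why-not instance and a set $\X$ of its MGEs, and must find an MGE outside $\X$ or report that there is none. Here $N$ is the size of the input. In \All, we are given a why-not instance and must list its MGEs. Here $N$ is the combined size of input and output.
\end{definition}

An algorithm for \Next\ yields one for \All\ at the cost of a factor $N$. The complexity of both is governed by two notions.

\begin{definition}[Types]\label{def:types}
Fix a finite ontology $\Ont$ and an instance $I$. A set of concepts is \emph{pointed} if it is empty or has a $\preceq$-least member. A concept $T\in\Con_a$ is \emph{faithful at $a$} if $C\preceq T$ implies $C\sqsubseteq T$ for all $C\in\Con_a$. The type of $(\Ont,I)$ is given by the first case that applies.
\begin{itemize}
\item \emph{Type 4:} some set $\Con_a$ is not pointed.
\item \emph{Type 3:} for some constants $a,c$ and some $T$ faithful at $a$, the set $\{C\in\Con_a\cap\Con_c: C\sqsubseteq T\}$ is not pointed.
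\item \emph{Type 2:} for some $a$, some $T$ faithful at $a$ is not $\preceq$-least in $\Con_a$.
\item \emph{Type 1:} otherwise.
\end{itemize}
The type of $\Ont$ is the largest type of $(\Ont,I)$ over all consistent instances $I$.
\end{definition}

\begin{example}\label{ex:types}
Take three concepts whose extensions do not depend on the instance:
\begin{align*}
\text{Capital}&=\{\text{Amsterdam, Lisbon, Berlin}\},\\
\text{Port}&=\{\text{Amsterdam, Lisbon, Hamburg}\},
\end{align*}
and their union, City. Order them by inclusion. This ontology has type~4, because Amsterdam has no smallest concept.

Now add a singleton concept for each city, still ordering by inclusion. The result has type~3, because Amsterdam and Lisbon have no smallest common concept below City. From here we reach type~2 either by adding the intersection of Capital and Port, or by deleting City. If instead we drop all subsumptions between distinct concepts, only the singletons remain faithful, and the type is~1.\hfill$\Box$
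\end{example}

\begin{theorem}[Classification]\label{thm:main}
Let $\Ont$ be a fixed finite $\sch$-ontology, and let $\Ans$ range over all finite relations of all arities.
\begin{enumerate}
\item If $\Ont$ has type 1, then \Next\ is solvable in polynomial time.
\item If $\Ont$ has type 2, then \Next\ is solvable in time $N^{O(\chi(N))}$. Under ETH, neither \Next\ nor \All\ is solvable in time $N^{o(\chi(N))}$.
\item If $\Ont$ has type 3, then it is NP-complete to decide whether there is an MGE outside $\X$. Moreover, \All\ has no quasi-polynomial algorithm unless every problem in NP has one.
\item If $\Ont$ has type 4, then it is NP-complete to decide whether an explanation exists.
\end{enumerate}
For types 1, 2 and 3, one MGE can be found, or shown not to exist, in polynomial time.
\end{theorem}

\section{Dualization over Posets of Bounded Width}\label{sec:dual}

Let $P=P_1\times\dots\times P_m$ be a product of nonempty finite posets. Let $A,B\subseteq P$ satisfy $\alpha\not\le\beta$ for all $\alpha\in A$ and $\beta\in B$. A \emph{gap} is a point $x\in P$ with $x\not\ge\alpha$ for all $\alpha\in A$ and $x\not\le\beta$ for all $\beta\in B$. In this section $N=|A|+|B|+\sum_i|P_i|$.

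\begin{theorem}\label{thm:dual}
Fix $\kappa\ge1$. Given $A$, $B$ and explicitly listed posets $P_i$ of width at most $\kappa$, one can find a gap, or report that there is none, in deterministic time $N^{O(\chi(N))}$ and polynomial space.
\end{theorem}

We will show that, if a gap exists, then some gap can be reconstructed in polynomial time from $O(\chi(N)\log N)$ bits. The algorithm tries all strings of this length. Hidden constants depend on $\kappa$. We assume $A\cup B\ne\emptyset$, since otherwise every point is a gap.

\subsection{Experts}

By Dilworth's theorem and bipartite matching, we can partition each $P_k$ into at most $\kappa$ chains in polynomial time. From now on, ``chain'' refers to these chains. Consecutive elements of a chain are \emph{neighbours}.

An \emph{expert} is a box $e=e_1\times\dots\times e_m$ of one of two forms. Either $e=P$, or $e$ is obtained from a box $\{x:x\ge\alpha\}$ with $\alpha\in A$, or $\{x:x\le\beta\}$ with $\beta\in B$, by \emph{relaxing} one position $j$, that is, replacing its $j$th side by $P_j$. There are at most $N^2$ experts. Each side $e_k$ meets each chain of $P_k$ in an initial or a final segment. We say that $e$ \emph{excludes} a pair $(j,w)$ if $w\notin e_j$.

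The following lemma is our substitute for meets. Its mirror image, with the order reversed and $A$ and $B$ exchanged, holds by the same proof.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $x$ be a gap, $k$ a position, and $G$ a set of pairs $(j,w)$ with $j\ne k$ and $w\in P_j$. Suppose that for each $\mu=(j,w)\in G$ there is $\beta^\mu\in B$ such that $x[j\to w]\le\beta^\mu$ and $x[k\to\beta^\mu_k]$ is not a gap. Then some expert that contains $x$ excludes at least $|G|/\kappa$ pairs of $G$.
\end{lemma}

\begin{proof}
Assume $G\neq\emptyset$. Choose $G'\subseteq G$ with $|G'|\ge|G|/\kappa$ such that the values $\beta^\mu_k$ for $\mu\in G'$ lie in one chain. Let $u$ be the least of them. Since $u\ge x_k$ and $x$ is a gap, $x[k\to u]$ lies below no member of $B$. It is not a gap, so it lies above some $\alpha\in A$. The box above $\alpha$, relaxed at $k$, contains $x$. If it failed to exclude some $\mu=(j,w)\in G'$, we would have $\alpha\le x[k\to u][j\to w]\le\beta^\mu$, which is impossible.
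\end{proof}

\subsection{The predictor}

Let $r$ be the least integer with $r\ge400\kappa$ and $r^8\ge2\log N$. Put
\[
L=r^8,\qquad \lambda=2^{r^2},\qquad \eps=\lambda^{-2},\qquad
\eta=24\kappa/r,\qquad g=\bigl\lceil\sqrt{L/\log L}\,\bigr\rceil .
\]
Then $L=\Theta(\log N)$, $\eta<1/16$ and $g\ge4$, and there are at most $2^L$ experts.

The \emph{predictor} is a deterministic procedure that reads a point $x\in P$, one entry per step, breaking ties in a fixed way. Before reading $x_k$, it either announces a \emph{default} $w\in P_k$ or declares the step \emph{open}. After reading $x_k$, it may record \emph{marks}, which are pairs $(k,v)$ with $v\ne x_k$. A mark is \emph{low} if $v<x_k$, \emph{high} if $v>x_k$, and \emph{lateral} otherwise. Marks are \emph{costly} unless declared \emph{cheap} below.

Along with a default $w$, the predictor cuts the chains of $P_k$ into segments, called \emph{cells}. With at most two cuts per chain, it ensures that $\{w\}$ is a cell and that every other cell is entirely below $w$, entirely above $w$, or entirely incomparable with $w$. (Phase~1 adds further cuts.) If $x_k\ne w$, the step is a \emph{departure}. The predictor then records the mark $(k,w)$. If, in addition, $x_k$ is not the top of its cell, it also records $(k,v)$, where $v$ is the upper neighbour of $x_k$.

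\runin{Phase 1.}
Each expert has a weight, initially $1$. Let $W$ be the total weight before step $k$, and let $f(v)$ be the fraction of $W$ carried by the experts that exclude $(k,v)$.
\begin{itemize}
\item The default is a value $w$ minimizing $f$. If $f(w)\ge\eps$, the step is \emph{cheap}, and so is the mark $(k,w)$ if it is recorded.
\item A further cut is made between two neighbours whenever the experts whose $k$th side contains exactly one of them weigh more than $\eps W$. Each expert separates at most one pair of neighbours per chain, so there are at most $\kappa(3+1/\eps)$ cells.
\item After reading $x_k$, each expert with $x_k\notin e_k$ gets weight $0$. The weight of any other expert is multiplied by $2$ for each cheap mark of this step that it excludes, and by $\lambda$ for each costly one.
\end{itemize}
The predictor \emph{switches} to Phase~2 after the first step at which it has at least $rL$ cheap marks or at least $L/r$ costly marks. Let $D$ be the set of cheap marks in the first case, and otherwise the set of costly marks, at that moment. The switch is \emph{upward} if $D$ has at least as many low marks as high marks, and \emph{downward} otherwise.

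\runin{Phase 2.}
Now each point of $A\cup B$ has a weight, initially $1$. The \emph{share} of $v\in P_k$ is the fraction of the total weight carried by the points with $k$th entry $v$. If some value $w$ has share greater than $1-\eta$, it is the default. Otherwise the step is open. To \emph{penalize} a point is to multiply its weight by a given factor. Weights change only in the following cases.
\begin{enumerate}[label=(\alph*)]
\item At a departure, the points with $k$th entry $w$ are penalized by $\eta$.
\item At an open step where $x_k$ has share less than $\eta$, the points with $k$th entry different from $x_k$ are penalized by $\eta$. The predictor records the mark $(k,v)$, where $v$ is the upper neighbour of $x_k$ after an upward switch and the lower neighbour after a downward one, provided this neighbour exists.
\item At any other open step, the points with $k$th entry different from $x_k$ are penalized by $1/2$.
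\end{enumerate}
All weights have polynomially many bits, so the predictor runs in polynomial time.

\begin{lemma}\label{lem:phase1}
On every input $x$, there are at most $rL+2L/\eps$ cheap steps. If the predictor switches, then each expert that contains $x$ excludes at most $2|D|/r$ marks of $D$.
\end{lemma}

\begin{proof}
Consider how a step of Phase~1 changes $W$. A step that is not a departure multiplies it by $1-f(w)$. A departure without costly marks multiplies it by at most $1-f(x_k)+f(w)\le1$.

At a step with a costly mark, the surviving experts that exclude a costly mark of the step had weight at most $2\eps W$. Their weights grow by a factor of at most $\lambda^2$, and all other weights at most double. So $W$ grows by a factor of at most $4$. There are at most $L/r$ such steps, and therefore $W\le 2^L4^{L/r}\le2^{2L}$ throughout.

The expert $P$ always has weight $1$. If $z$ cheap steps are not departures, then $1\le2^{2L}(1-\eps)^z$, so $z\le2L/\eps$. Each other cheap step records one of the at most $rL$ cheap marks.

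An expert that contains $x$ never gets weight $0$, and its weight is at most $2^{2L}$. It thus excludes at most $2L$ cheap marks and at most $2L/r^2$ costly marks of Phase~1. For either choice of $D$, the relevant bound is at most $2|D|/r$.
\end{proof}

\subsection{A gap that is easy to predict}

Assume that a gap exists. We construct a particular gap $x$ while running the predictor on it. The construction serves only the analysis. Given $x_1,\dots,x_{k-1}$, call $v\in P_k$ \emph{feasible at $k$} if some gap begins with $x_1,\dots,x_{k-1},v$. Choose $x_k$ as follows.
\begin{itemize}
\item If there is a default $w$ and it is feasible, take it.
\item If there is a default $w$ and it is infeasible, choose a cell with a feasible value, \emph{comparable with $w$ if possible}. Take the largest feasible value of that cell.
\item At an open step, take a maximal feasible value after an upward switch, and a minimal one after a downward switch.
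\end{itemize}
The resulting point $x$ is a gap, and its marks have two properties.
\begin{enumerate}[label=(M\arabic*),leftmargin=3.2em]
\item For each mark $(k,w)$, the value $w$ is infeasible at $k$.
\item For each lateral mark $(k,w)$, every value comparable with $w$ is infeasible at $k$. There is at most one lateral mark per position.
\end{enumerate}
For (M2), note that only a default can give a lateral mark. The next lemma shows that a single expert accounts for a constant fraction of any large set of lateral marks.

\begin{lemma}[Lateral marks]\label{lem:lateral}
Let $G$ be a set of lateral marks. If each expert that contains $x$ excludes at most $s$ of them, then $|G|\le4\kappa s+2$.
\end{lemma}

\begin{proof}
Identify the mark $(j,w_j)\in G$ with its position $j$. By (M1), no point $x[j\to w_j]$ is a gap. By symmetry, we may assume that for a set $G'$ of at least half of the marks there are $\beta^j\in B$ with $x[j\to w_j]\le\beta^j$. We count the ordered pairs $(j,k)$ of distinct members of $G'$.

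Fix $j$. The box below $\beta^j$, relaxed at $j$, contains $x$. So at most $s$ positions $k\neq j$ have $w_k\not\le\beta^j_k$.

Fix $k$. If $w_k\le\beta^j_k$, then $x[k\to\beta^j_k]$ is not a gap, by (M2). By Lemma~\ref{lem:exchange}, this happens for at most $\kappa s$ positions $j\ne k$.

Hence $|G'|(|G'|-1)\le|G'|(\kappa+1)s$, which gives the claim.
\end{proof}

\begin{lemma}\label{lem:phase2}
On the gap $x$, the predictor records $O(L/\log L)$ costly marks, and $O(rL)$ steps are departures or open.
\end{lemma}

\begin{proof}
Phase~1 records at most $rL$ cheap marks and $L/r+1$ costly ones, and has no open steps. It remains to consider Phase~2. Suppose the switch is upward; the other case is symmetric.

Put $s=2|D|/r$. By Lemmas~\ref{lem:phase1} and~\ref{lem:lateral}, at most $|D|/50+2\le|D|/3$ marks of $D$ are lateral. So the set $J$ of low marks of $D$ has $|J|\ge|D|/3$. For $\mu=(j,w)\in J$, the point $x[j\to w]$ is not a gap, and it lies below the gap $x$. It therefore lies below some $\beta^\mu\in B$.

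Let $k$ be a step of Phase~2, so that $\beta^\mu_k\ge x_k$ for all $\mu\in J$. If $\beta^\mu$ is penalized at this step, then $\beta^\mu_k$ is infeasible at $k$. Indeed, in case (a) it is the rejected default, and in cases (b) and (c) it is strictly above a maximal feasible value. By Lemmas~\ref{lem:exchange} and~\ref{lem:phase1}, the number of such $\mu$ is at most
\[
\kappa s\le 6\kappa|J|/r=\eta|J|/4 .
\]

Let $z_1$ count the steps of kinds (a) and (b), let $z_2$ count those of kind (c), and put $h=\log(1/\eta)\ge4$. Averaged over $\mu\in J$, the logarithm of the final weight of $\beta^\mu$ is at least $-\frac\eta4(z_1h+z_2)$. The total weight starts at no more than $2^L$. It is multiplied by at most $2\eta$ in cases (a) and (b), and by at most $1-\eta/2$ in case (c). Hence
\[
-\tfrac\eta4(z_1h+z_2)\ \le\ L-z_1(h-1)-\tfrac\eta2z_2 ,
\]
and so $z_1h/2+\eta z_2/4\le L$. Since $h=\Omega(\log L)$, we obtain $z_1=O(L/\log L)$ and $z_2\le rL$. Phase~2 records at most $2z_1$ marks, and exactly $z_1+z_2$ of its steps are departures or open.
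\end{proof}

\subsection{A short description of a gap}

Naming each costly mark separately would take $O(L^2/\log L)$ bits. We do better by naming experts that exclude many marks at once.

Call $\ell\in\{0,\dots,m\}$ \emph{completable} if there are a gap $y$ beginning with $x_1,\dots,x_\ell$ and a set $Q$ of at most $g$ points such that one of the following holds:
\begin{itemize}
\item $Q\subseteq B$, and $y_k$ is the least element of $\{\beta_k:\beta\in Q\}$ for every $k>\ell$;
\item $Q\subseteq A$, and $y_k$ is the greatest element of $\{\alpha_k:\alpha\in Q\}$ for every $k>\ell$.
\end{itemize}
Trivially, $m$ is completable. From now on, let $\ell$ be the least completable number.

\begin{lemma}\label{lem:cover}
There is a set $\mathcal E$ of $O(g)$ experts, each with $x_k\in e_k$ for all $k<\ell$, that together exclude all but at most $3g$ of the costly marks at positions before $\ell$.
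\end{lemma}

\begin{proof}
Let $G$ be a set of $g$ marks at positions before $\ell$ that are all low, all high, or all lateral. We claim that an expert with $x_k\in e_k$ for all $k<\ell$ excludes at least $g/(8\kappa)$ of them. For lateral marks this follows from Lemma~\ref{lem:lateral}, since $g\ge4$.

Suppose the marks are low; high marks are symmetric. Let $y$ be maximal among the gaps that begin with $x_1,\dots,x_{\ell-1}$. For $\mu=(j,w)\in G$, the point $y[j\to w]$ lies below $y$ and is not a gap, by (M1). So it lies below some $\beta^\mu\in B$, and $\beta^\mu_k\ge y_k$ for all $k\ge\ell$. Since $\ell-1$ is not completable, there is a position $k\ge\ell$ with $\beta^\mu_k>y_k$ for \emph{all} $\mu\in G$. By maximality of $y$, none of the points $y[k\to\beta^\mu_k]$ is a gap. Lemma~\ref{lem:exchange}, applied to $y$, proves the claim.

As long as more than $3g$ costly marks before $\ell$ are not yet excluded, apply the claim to $g$ of them of the same kind. By Lemma~\ref{lem:phase2} there are $O(g^2)$ costly marks, so this ends after $O(g)$ rounds.
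\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
Call a position \emph{explicit} if it equals $\ell$ or carries one of the at most $3g$ marks left over in Lemma~\ref{lem:cover}. For $k<\ell$, let $S_k=P_k\cap\bigcap_{e\in\mathcal E}e_k$. This set contains $x_k$ and meets each chain in a segment. The \emph{menu} at step $k$ consists of the endpoints of these segments, together with the tops of the cells if the step has a default, or the values of share at least $\eta$ if it is open. It has $2^{O(r^2)}$ members.

If $k<\ell$ is not explicit, and step $k$ is a departure or open, then $x_k$ is on the menu. To see this, suppose $x_k$ is not the top of its cell (at a departure) or has share less than $\eta$ (at an open step). Then either $x_k$ is an end of its chain, or one of its neighbours is recorded as a costly mark and so lies outside $S_k$. In both cases $x_k$ is an endpoint of its segment.

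The description has three parts.
\begin{enumerate}
\item The number $\ell$, the set $Q$ witnessing that $\ell$ is completable, the set $\mathcal E$, and the pairs $(k,x_k)$ for the explicit positions. This takes $O(gL)$ bits.
\item For each cheap mark, the rank of its step among the cheap steps. By Lemma~\ref{lem:phase1}, this takes $rL\cdot O(r^2)$ bits.
\item For each non-explicit step before $\ell$ that is a departure or open, the index of $x_k$ in the menu. By Lemma~\ref{lem:phase2}, this takes $O(rL)\cdot O(r^2)$ bits.
\end{enumerate}
Since $r^3=L^{3/8}=O(g)$, the total is $O(gL)=O(\chi(N)\log N)$ bits.

A decoder recovers $x_1,\dots,x_\ell$ in order, running the predictor as it goes. At an explicit position it reads $x_k$ from part~1. Any other step with default $w$ is a departure if and only if it is listed in part~2 or $w\notin S_k$. At a departure or open step, the decoder reads $x_k$ from part~3, and otherwise $x_k=w$. Finally it fills in the positions after $\ell$ from $Q$, obtaining a gap.

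The algorithm runs this polynomial-time decoder on every string of at most the stated length, discards malformed strings, and tests whether the result is a gap.
\end{proof}

\section{Algorithms for Enumerating Most-General Explanations}\label{sec:alg}

We now prove the upper bounds of Theorem~\ref{thm:main}. Let $\Ont$ have $n$ concepts and type at most~3. We first restrict all extensions to the constants occurring in $\bar a$ or $\Ans$, so that $\preceq$ can be computed. This leaves the explanations unchanged. It cannot raise the type, because least members stay least, and a concept that is faithful afterwards was faithful before.

If some $\Con_{a_i}$ is empty, there is no explanation. Otherwise let $\bot_i$ be $\preceq$-least in $\Con_{a_i}$. An explanation exists if and only if $\bot=(\bot_1,\dots,\bot_m)$ is one. This proves the last sentence of Theorem~\ref{thm:main}.

Call a candidate $X$ \emph{covered} if $X\sqsubseteq E$ for some $E\in\X$. To solve \Next, it suffices to find an uncovered explanation, if there is one, and generalize it. We may assume that $\bot$ is a covered explanation, since otherwise we are done.

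\subsection{Frames}

Theorem~\ref{thm:dual} does not apply directly, because exponentially many minimal candidates may contain a single tuple of $\Ans$. We use $\X$ to select polynomially many that suffice. Call position $i$ of $E\in\X$ \emph{tame} if $E_i\sqsubseteq T$ for some $T$ faithful at $a_i$, and \emph{wild} otherwise.

\begin{lemma}\label{lem:wild}
In polynomial time, one can either find an uncovered explanation or establish that each member of $\X$ has at most $n^2\ln|\X|$ wild positions.
\end{lemma}

\begin{proof}
For $E\in\X$, choose each entry of $X$ independently and uniformly from $S_i(E)=\{C\in\Con_{a_i}:C\preceq E_i\}$. Then $X$ is always an explanation. Compute the expected number of $E'\in\X$ with $X\sqsubseteq E'$. If it is less than $1$ for some $E$, the method of conditional expectations finds an uncovered explanation.

Otherwise each $E\in\X$ has a \emph{successor} $E'\in\X$ with $\Pr[X\sqsubseteq E']\ge1/|\X|$. Each position $i$ at which some $C\in S_i(E)$ has $C\not\sqsubseteq E'_i$ contributes a factor of at most $1-1/n$ to this probability. So there are at most $n\ln|\X|$ such \emph{exceptional} positions.

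Start from any $E^0\in\X$ and take successors $E^1,\dots,E^n$. If position $i$ is exceptional in none of these $n$ steps, then $E^0_i\sqsubseteq\dots\sqsubseteq E^n_i$. There are only $n$ concepts, so $E^j_i=E^{j+1}_i$ for some $j$. This concept subsumes all of $S_i(E^j)$, so it is faithful at $a_i$. Thus position $i$ of $E^0$ is tame.
\end{proof}

Assume the second outcome. A \emph{frame} is specified by some $E\in\X$, a position $k$, and a candidate $F$, its \emph{top}. Position $k$ and the wild positions of $E$ are \emph{fixed}. The other positions are \emph{free}, and $F$ must agree with $E$ on them. The frame consists of the candidates $Y\sqsubseteq F$ that agree with $F$ on the fixed positions. There are at most $|\X|\,m\,n^{1+n^2\ln|\X|}$ frames, which is polynomial in $N$.

\begin{lemma}\label{lem:walk}
Given an uncovered candidate $X$, one can find in polynomial time an uncovered candidate $Y\preceq X$ that lies in a frame.
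\end{lemma}

\begin{proof}
Replace the entries of $\bot$ by those of $X$, one at a time, and let $Y$ be the first uncovered candidate. Its predecessor is covered by some $E\in\X$ and differs from $Y$ in one position $k$. So $Y$ lies in a frame for $E$ and $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
If an uncovered explanation exists, then by Lemma~\ref{lem:walk} some frame contains one, say $Y$. Let $F$ be the top of this frame. At each free position, $F_i$ is subsumed by a faithful concept, which in type~1 is $\preceq$-least in $\Con_{a_i}$. Hence $F\preceq Y$, and $F$ is an explanation. It is uncovered because $Y\sqsubseteq F$. It therefore suffices to test the tops of all frames.
\end{proof}

\subsection{Ontologies of type 2}

We will dualize with respect to $\preceq$. The next lemma recovers the MGEs that are maximal only with respect to $\sqsubseteq$.

\begin{lemma}\label{lem:local}
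Suppose that every explanation $X$ satisfies $X\preceq E$ for some $E\in\X$. If there is an MGE outside $\X$, then there is one that differs from a member of $\X$ in a single position.
\end{lemma}

\begin{proof}
Consider the pairs $(X,E)$ where $X$ is $\preceq$-maximal among the MGEs outside $\X$, and $X\preceq E\in\X$. Choose a pair that differs in as few positions as possible, and let $X_i\ne E_i$. Since $X[i\to E_i]\preceq E$, this candidate is an explanation. Generalize it to an MGE $X'$. Then $X'[i\to X_i]\preceq X'$ is an explanation that generalizes $X$, so it equals $X$. Thus $X'$ agrees with $X$ outside position $i$, and it suffices to show $X'\in\X$.

Suppose not. Since $X\preceq X'$, maximality gives $X'\preceq X$. So $X_i$, $E_i$ and $X'_i$ have the same extension. Then $E[i\to X'_i]$ is an explanation that generalizes $E$, whence $X'_i=E_i$. The pair $(X',E)$ now contradicts our choice.
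\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(2)]
For each frame, with top $F$, and each $\bar c\in\Ans$ contained in $F$, define a candidate $Z$ as follows. At a fixed position, $Z_i=F_i$. At a free position, choose $T\sqsupseteq F_i$ faithful at $a_i$, and let $Z_i$ be $\preceq$-least in $\{C\in\Con_{a_i}\cap\Con_{c_i}:C\sqsubseteq T\}$. This set contains $F_i$ and is pointed, because the type is at most~2. The candidate $Z$ contains $\bar c$, and $Z\preceq Y$ for every member $Y$ of the frame that contains $\bar c$.

Let $P_i$ be the set of extensions of the concepts in $\Con_{a_i}$, ordered by inclusion. Its width is at most $n$. Let $A$ consist of the tuples of extensions of all the candidates $Z$, and let $B$ consist of those of the members of $\X$. No $Z$ is an explanation, so no member of $A$ lies below a member of $B$. The instance has polynomial size. Apply Theorem~\ref{thm:dual}.

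Suppose a gap is found, and let $X$ be a candidate with these extensions. It is uncovered, so Lemma~\ref{lem:walk} gives an uncovered $Y\preceq X$ in a frame. If $Y$ contained a tuple of $\Ans$, some $Z$ would satisfy $Z\preceq Y\preceq X$, which is impossible for a gap. So $Y$ is an uncovered explanation.

If there is no gap, then the hypothesis of Lemma~\ref{lem:local} holds, since no explanation lies $\preceq$-above any $Z$. We finish by testing the candidates that differ from a member of $\X$ in one position.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Fix an instance $I$ on which $\Ont$ attains its type. Constants that belong to the same concepts are interchangeable. We therefore fix a finite set $\Delta$ with one constant from each such class, and read all extensions inside $\Delta$. This does not change $\preceq$. In all reductions, the missing tuple is $\bar a=(a,\dots,a)$, where $a$ is the constant from Definition~\ref{def:types}.

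For $T$ faithful at $a$, the \emph{guards} of $T$ are the tuples $\bar a[i\to d]$ with $1\le i\le m$ and $d\in\Delta$, $d\notin T$. A candidate $X$ avoids all guards if and only if $X_i\preceq T$ for all $i$. By faithfulness, this means that $X_i\sqsubseteq T$ for all $i$.

\subsection{Ontologies of types 3 and 4}

Both decision problems are in NP, since explanations and MGEs can be recognized in polynomial time. We reduce from satisfiability of CNF formulas in which each variable occurs in at most three clauses, which is NP-complete~\cite{Tovey}. We assume that no clause is empty or contains complementary literals.

\begin{lemma}\label{lem:sat}
Let $\U\subseteq\Con_a\cap\Con_c$ be a set of concepts that is not pointed. From such a formula $\varphi$ with $m$ variables, one can compute in polynomial time an $m$-ary relation $R_\varphi$ with $\bar a\notin R_\varphi$ such that
\begin{enumerate}
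\item $\varphi$ is satisfiable if and only if some member of $\U^m$ avoids all tuples of $R_\varphi$;
\item for each $i$, at most $|\Delta|+3$ tuples of $R_\varphi$ have an $i$th entry other than $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\U$ is not pointed, it is nonempty, and each of its members contains a constant that is not common to all members. Let $K$ be a minimal set of such constants that meets every member of $\U$. Then $|K|\ge2$ and $a\notin K$. Choose distinct $d_0,d_1\in K$. By minimality, there are $U_0,U_1\in\U$ such that $U_b$ meets $K$ exactly in $d_b$.

Let $R_\varphi$ contain $(c,\dots,c)[i\to d]$ for all $i$ and all $d\in K\setminus\{d_0,d_1\}$. For each clause, add the tuple that has $d_0$ at the variables occurring positively, $d_1$ at those occurring negatively, and $c$ elsewhere. Then $\bar a\notin R_\varphi$, and item~2 holds.

If $(b_1,\dots,b_m)$ satisfies $\varphi$, then $(U_{b_1},\dots,U_{b_m})$ avoids $R_\varphi$. Conversely, let $X\in\U^m$ avoid $R_\varphi$. Each $X_i$ meets $K$ but not $K\setminus\{d_0,d_1\}$, so it contains some $d_{b_i}$. If $(b_1,\dots,b_m)$ falsified a clause, $X$ would contain the tuple of that clause.
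\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(3) and (4)]
For type~4, apply Lemma~\ref{lem:sat} with $c=a$ and $\U=\Con_a$, and let $\Ans=R_\varphi$.

For type~3, apply it with $\U=\{C\in\Con_a\cap\Con_c:C\sqsubseteq T\}$. Let $\Ans$ consist of $R_\varphi$ and the guards of $T$. Let $\X$ be the set of MGEs that have an entry not containing $c$.

Consider $X\in\X$ with $c\notin X_i$. Position $i$ alone makes $X$ avoid all but at most $|\Delta|+3$ tuples of $R_\varphi$. For each remaining tuple $\bar d$, choose one position $j$ with $d_j\notin X_j$. Replacing all entries outside $i$ and the chosen positions by $T$ gives an explanation that generalizes $X$, and hence equals $X$. So $X$ has at most $|\Delta|+4$ entries other than $T$. We can therefore compute $\X$ in polynomial time by exhaustive search.

The MGEs outside $\X$ are exactly those in $\U^m$, and every explanation in $\U^m$ generalizes to one of them. So there is an MGE outside $\X$ if and only if $\varphi$ is satisfiable.

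Finally, if $\varphi$ is unsatisfiable, the whole output of \All\ is $\X$, which has polynomial size. Running a quasi-polynomial algorithm for \All\ with the corresponding time limit would thus decide satisfiability.
\end{proof}

\subsection{Ontologies of type 2}

We reduce from the enumeration of minimal transversals. In this reduction, a transversal of size $j$ may give rise to exponentially many MGEs in $j$, so we need hard hypergraphs whose transversals are small. The construction of Kobayashi, Kurita and Wasa~\cite{KKW} has this property, as the account in~\cite{Mary} makes explicit. We include the argument in the form that we need.

\begin{lemma}[\cite{KKW}]\label{lem:kkw}
Let $\varphi$ be a 3-CNF formula with $\nu$ variables and distinct nonempty clauses, where $\nu$ is sufficiently large. Let $t=\lceil(\nu/\log\nu)^{1/3}\rceil$. In time $2^{O(t^2\log\nu)}$ one can construct a hypergraph $H$, with $2^{O(t\log\nu)}$ vertices and no empty edge, that has a minimal transversal of size greater than $2t$ if and only if $\varphi$ is satisfiable.
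\end{lemma}

\begin{proof}
Choose a prime $p$ between $\nu^4$ and $2\nu^4$. Split the variables into $t^2$ nonempty blocks of size at most $t\log p$. The vertices are the assignments to single blocks. Label the vertices of each block by distinct polynomials of degree less than $t$ over $\mathbb F_p$.

For each block, form the set of its vertices. For each clause, form the set of vertices that satisfy one of its literals. There are at most $p$ such sets; index them as $F_z$ by distinct $z\in\mathbb F_p$. For each $F_z$ and each $y\in\mathbb F_p^{t^2}$, the hypergraph $H$ has an edge consisting of $F_z$ and, for every $i$, the vertices of block $i$ whose label does not take the value $y_i$ at $z$.

A set of vertices meets all edges arising from $F_z$ if and only if it meets $F_z$ or has two vertices of one block whose labels differ at $z$. Hence the transversals with at most one vertex per block are exactly the satisfying assignments. They are minimal and have size $t^2>2t$.

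Any other transversal has two vertices of one block. Their labels agree on at most $t-1$ points $z$, and for each such $z$, at most two further vertices of the transversal suffice. So it contains a transversal of size at most $2t$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(2)]
Let $T$ be faithful at $a$ and not $\preceq$-least in $\Con_a$. Choose $c\in T$ outside a $\preceq$-least member of $\Con_a$. That member is subsumed by $T$, so $\{C\in\Con_a:C\sqsubseteq T,\ c\notin C\}$ is nonempty. Let $\mathcal M$ be its set of $\sqsubseteq$-maximal elements.

Take one position for each vertex of the hypergraph $H$ of Lemma~\ref{lem:kkw}. Let $\Ans$ consist of the guards of $T$ and, for each edge, the tuple with $c$ on that edge and $a$ elsewhere. A candidate $X$ is an explanation if and only if all $X_i\sqsubseteq T$ and $\tau(X)=\{i:c\notin X_i\}$ is a transversal. It is thus an MGE if and only if $\tau(X)$ is a minimal transversal, $X_i\in\mathcal M$ for $i\in\tau(X)$, and $X_i=T$ elsewhere.

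If $\varphi$ is unsatisfiable, there are at most $(m|\mathcal M|+1)^{2t}$ MGEs. Input and output then have combined size $N=2^{O(t^2\log\nu)}$, so that
\[
\chi(N)\log N=O(t^3\log\nu)=O(\nu).
\]
An algorithm for \All\ with running time $N^{o(\chi(N))}$ would halt within $2^{o(\nu)}$ steps in this case. For any $\gamma>0$, run it for $2^{\gamma\nu/2}$ steps. Answer ``unsatisfiable'' exactly if it halts and every output $X$ has $|\tau(X)|\le2t$. This is correct for large $\nu$, contradicting ETH. The bound for \Next\ follows.
\end{proof}

\section{Variations of the Setting}\label{sec:var}

Theorem~\ref{thm:dual} bounds the width of the posets and not their size. It therefore also applies to some ontologies that are not fixed.

\runin{Ontologies in the input.}
The next result covers, with $\kappa=1$, all finite hierarchies in which incomparable concepts are disjoint.

\begin{corollary}\label{cor:input}
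Fix $\kappa$. Suppose that the posets $(\Con_{a_i},\sqsubseteq)$ are listed in the input and have width at most $\kappa$, and that each nonempty set $\Con_{a_i}\cap\Con_c$ has a $\sqsubseteq$-least member. Then \Next\ is solvable in time $N^{O(\chi(N))}$.
\end{corollary}

\begin{proof}
We may assume that every $\Con_{a_i}$ is nonempty. Let $P_i=\Con_{a_i}$ and $B=\X$. For each $\bar c\in\Ans$ that is contained in some candidate, put the $\sqsubseteq$-least such candidate into $A$. The gaps are exactly the uncovered explanations.
\end{proof}

\runin{Ontologies derived from an instance.}
The question in~\cite{CCST} concerns the selection-free ontology $\Ont_I$. Its concepts are the intersections of $\top$, nominals $\{c\}$, and columns $\pi_j(R)$ of the relations. They are ordered by inclusion of their extensions in $I$.

\begin{corollary}\label{cor:derived}
For every fixed schema, \Next\ with respect to the selection-free ontology $\Ont_I$ is solvable in time $N^{O(\chi(N))}$. Under ETH, \All\ is not solvable in time $N^{o(\chi(N))}$, even for conjunctive queries over one ternary relation. In particular, ETH excludes polynomial delay.
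\end{corollary}

\begin{proof}
If the schema has $j$ columns in total, then $\Con_a$ has at most $2^j+1$ members up to equivalence. It is closed under intersection and computable in polynomial time, so Corollary~\ref{cor:input} applies.

For the lower bound, repeat the proof for type~2 with distinct constants $a,c$ and with $T=\top$, which needs no guards. Produce $\Ans$ by the query~\eqref{eq:cq}, numbering tuples and positions by constants other than $a$ and $c$. The only concept that contains $a$ but not $c$ is then $\{a\}$, up to equivalence. So the MGEs correspond one to one to the minimal transversals of $H$.
\end{proof}

\section{Conclusion}

For a fixed finite ontology and an explicitly given query result, the complexity of enumerating most-general explanations falls into one of four cases. Under ETH, exactly one level occurs between polynomial time and NP-hardness, and its running time is that of hypergraph dualization.

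Several questions remain. For type~1 we obtain incremental polynomial time, and we do not know which of these ontologies admit polynomial delay. For type~2 we match the running time of hypergraph dualization, but we do not give a polynomial-time reduction to it. The constants in our exponents are large, and a practical algorithm would need further work. Finally, the classification does not cover infinite ontologies, such as those with selections, or query results that are too large to be listed.

\end{document}
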